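# The Price of No False Positives: Exact Outlier Limits for Well-Initialized Learned Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust PCA (LRPCA) separates a $\mu$-incoherent rank-$r$ matrix from outliers that fill a fraction $\alpha$ of each row and column. Its known guarantee, for $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$, has two conclusions: convergence is linear, and no clean entry is ever flagged. We determine how far each conclusion extends, including the constant, when the initialization is sufficiently accurate. Both hold for $\alpha\mu r<(3-\sqrt5)/4\approx0.191$. Just above this value we construct perfectly conditioned problems on which false positives are unavoidable. Every convergent run that has bounded nonnegative step sizes and stays within $\sigma_r/10$ of the truth makes one, whatever its thresholds. If false positives are allowed, the same algorithm converges linearly for all $\alpha\mu r<1/4$, which is the limit of identifiability. The initial accuracy required depends on the distance to the respective limit and, for the last result, on $r$.

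## 1 Introduction

Robust principal component analysis (RPCA) recovers low-rank structure from data with grossly corrupted entries. One observes

$$Y=X_\star+S_\star\in\mathbb R^{n\times n},$$

where $X_\star$ has rank $r$ and incoherence $\mu$, and $S_\star$ has at most $\alpha n$ nonzero entries in each row and column. The task is to find both terms.

Cai, Liu and Yin [1] proposed LRPCA, which combines soft-thresholding with scaled gradient steps and learns the thresholds and step sizes. For $\alpha\le1/(10^4\mu r^{3/2}\kappa)$, with $\kappa$ the condition number, they showed that suitable parameters give

$$\|X_k-X_\star\|_F\le0.03(1-0.6\eta)^k\sigma_r(X_\star),\qquad \operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star).\tag{1}$$

The second property, *no false positives*, is the constraint in their objective and the basis of their proof. They also present it as an advantage over earlier methods. This raises two questions: *How many outliers are compatible with it?* and *Does the method tolerate more if it is given up?* We answer both for accurately initialized runs.

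**Related work.** Write $a=\alpha\mu r$. The deterministic theory of RPCA began with [3]. Hsu, Kakade and Zhang [4] showed that the outlier positions carry at most a fraction $3a$ of the $\ell_1$ norm of any tangent matrix. Expressed through $a$ alone, their conditions for convex recovery give $a<1/8$. They approach $a<1/6$ when $\|UV^\top\|_\infty$ is negligible. AltProj [5] needs $a$ below a small absolute constant. ScaledGD [6] and the extension [2] of LRPCA need $\alpha\lesssim1/(\mu r^{3/2}\kappa)$. Gong, Lai and Ma [8] derive local optimality for the factorized $\ell_1$ loss from a bound on the same $\ell_1$ fraction, which they verify for random supports.

We borrow several ideas. Geometric threshold schedules appear in [5, 7], and the link between soft-thresholding and the Huber loss is classical (see [12]). Up to constants, our norm for second-order terms is that of Cai, Lu and You [9]. Excluding false positives is a standard device for unfolded sparse coding [11], and our obstruction is a dynamic analogue of the irrepresentable condition for the Lasso [10]. We know of no earlier exact outlier constant for LRPCA, nor an example in which it needs false positives.

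**Contribution.**

1. From an accurate start, LRPCA converges linearly without false positives whenever $a<a_0:=(3-\sqrt5)/4$. The thresholds of [1] suffice (Theorem 1).
2. The constant $a_0$ is optimal. Beyond it there are instances with $\kappa=1$ and arbitrarily accurate initialization on which no thresholds and no bounded nonnegative step sizes achieve (1), at any rate (Theorem 2).
3. With false positives, and from a start whose accuracy may depend on $r$, LRPCA converges linearly for every $a<1/4$ (Theorem 3). No algorithm can pass $1/4$ (Proposition 4).

**Notation.** The norms $\|M\|_2$, $\|M\|_F$, $\|M\|_1$, $\|M\|_\infty$ and $\|M\|_{2,\infty}$ are the spectral, Frobenius, entrywise $\ell_1$, largest-entry and largest-row norms. The pseudoinverse is $M^\dagger$, and $\sigma=\sigma_r(X_\star)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences.

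## 2 The method and its limits

Let $\psi_\zeta$ clip each entry to $[-\zeta,\zeta]$, so that soft-thresholding is $\mathcal S_\zeta(M)=M-\psi_\zeta(M)$. We study the algorithm of [1] without modification.

**Initialization.** Set $S_0=\mathcal S_{\zeta_0}(Y)$. Let $X_0=L_0R_0^\top=\mathrm{SVD}_r(Y-S_0)$ be a best rank-$r$ approximation.

**Iterative updates.** Given $X_k=L_kR_k^\top$, set $S_{k+1}=\mathcal S_{\zeta_{k+1}}(Y-X_k)$ and $G_k=\psi_{\zeta_{k+1}}(Y-X_k)$. Then

$$L_{k+1}=L_k+\eta_{k+1}G_kR_k(R_k^\top R_k)^{-1},\qquad R_{k+1}=R_k+\eta_{k+1}G_k^\top L_k(L_k^\top L_k)^{-1}.$$

### 2.1 Theoretical results

The following two assumptions hold throughout.

**Assumption 1 (incoherence).** The compact SVD $X_\star=U\Sigma V^\top$ has rank $r$, and $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$.

**Assumption 2 (sparsity).** Each row and column of $S_\star$ has at most $\alpha n$ nonzero entries, where $\alpha n$ is a positive integer.

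The hypothesis of [1] controls two quantities at once, and we separate them:

$$a=\alpha\mu r,\qquad \delta=\frac{\alpha n\|X_\star\|_\infty}{\sigma}.$$

The first governs the iterative layers. The second bounds the relative error of the spectral initialization, up to a constant. One always has $\delta\le a\kappa$. Under the joint incoherence bound $\|X_\star\|_\infty\le\sqrt{\mu r}\,\|X_\star\|_2/n$, one has $\delta\le a\kappa/\sqrt{\mu r}$. Thus $\delta$ can be small while $a$ is a constant.

**Theorem 1 (Recovery without false positives).** *Suppose $a<a_0$. Put $\varepsilon=1-6a+4a^2>0$ and $\phi=1-c\varepsilon$, and suppose $\delta\le c\varepsilon^2$. Take $\eta_k=1/2$ and $\zeta_0=\|X_\star\|_\infty$. For $k\ge1$ use either of the schedules*

$$\zeta_k=\|X_{k-1}-X_\star\|_\infty\qquad\text{or}\qquad\zeta_k=256a\varepsilon^{-1}\zeta_0\phi^{k-1}.$$

*Then, for every $k\ge0$,*

$$\|X_k-X_\star\|_2\le C\varepsilon^{-1}\delta\phi^k\sigma,\qquad\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star).$$

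**Theorem 2 (False positives are necessary beyond $a_0$).** *For every $\bar a>a_0$ and $\bar\eta\ge1$ there is a rank $r$ with the following property. For every $\bar\delta>0$, there is an instance of rank $r$ with $\kappa=1$, $a<\bar a$ and $\delta\le\bar\delta$ on which every run with $\zeta_k\ge0$, $\eta_k\in[0,\bar\eta]$ and*

$$\|X_k-X_\star\|_F\le\sigma/10,\qquad\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star)\qquad(k\ge0)\tag{2}$$

*satisfies $\inf_k\|X_k-X_\star\|_F>0$. The parameters may depend on $X_\star$ and $S_\star$.*

**Theorem 3 (Recovery up to $1/4$).** *Suppose $a<1/4$. Put $\varepsilon=1-4a$ and $\phi=1-c\varepsilon^4/r^2$. There is $\delta_*(\varepsilon,r)>0$ such that, if $\delta\le\delta_*$, the parameters $\eta_k=1/2$, $\zeta_0=\|X_\star\|_\infty$ and $\zeta_k=16a\zeta_0\phi^{k-1}$ give*

$$\|X_k-X_\star\|_2\le Cr^2\varepsilon^{-2}\delta\phi^k\sigma\qquad(k\ge0).$$

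The next statement locates the limit of the problem itself. Its first part is elementary, and its second applies the standard sum-of-squares method [13].

**Proposition 4.** *(i) For every $\bar a>1/4$ and $\bar\delta>0$, some $Y$ has two different decompositions with $r=2$, $\kappa=1$, the same $\alpha$ and $\mu$, $a<\bar a$ and $\delta\le\bar\delta$.*

*(ii) If $a<1/4$, then for any $\delta$ and $\kappa$, the matrix $X_\star$ can be read off from every feasible point of a feasible polynomial-size semidefinite program built from $Y,\alpha,\mu,r$.*

All proofs are in Appendix A.

Theorems 2 and 3 apply to the same instances when $a_0<\bar a<1/4$ and $\bar\delta$ is small enough. On those instances LRPCA converges linearly from its own initialization, but it must flag clean entries along the way.

**Technical innovation.** A one-step entrywise estimate loses a factor $2$ in thresholding and a factor $3a$ in the low-rank update, so it stops at $a=1/6$. Lemma 9 bounds the response of one entry to the entire history, which exposes a cancellation. A pair of subspaces built on a tree shows that the resulting limit is exact. To reach $1/4$, Lemma 10 improves the factor $3a$ of [4] to $2a$ on the tangent space, using an oblique certificate.

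**Limitations.** Theorems 1 and 3 need small $\delta$, or else a warm start (Theorems 5 and 6). Their rate constants are not optimized. Theorem 2 does not cover negative steps or runs that leave the ball in (2), although that ball contains every run allowed by (1). Its instances have large rank, so $a_0$ is optimal among constants that are uniform in $r$.

## 3 Consequences for parameter learning

The geometric schedules above are instances of the recurrent layer of [1], with a constant step size. They need only a bound $\zeta_0\ge\|X_\star\|_\infty$, provided $\delta$ is replaced by $\alpha n\zeta_0/\sigma$. One schedule therefore serves a whole class of problems.

Theorem 2 allows parameters chosen with full knowledge of the solution, so no training procedure can evade it within its range of step sizes. In particular, the oracle thresholds of [1] are not always the right target for learning.

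## 4 Conclusion and future work

For accurately initialized LRPCA, in the sense of Theorems 1–3, the critical value of $\alpha\mu r$ is $(3-\sqrt5)/4$ without false positives and $1/4$ with them. Two questions remain. Can an inexpensive initialization reach these constants for arbitrary $\delta$? Can the rate in Theorem 3 be made independent of $r$?

## A Proofs

**More notation.** Put $m=n/(\mu r)$ and $d=\alpha n$, so that $a=d/m$. Let $\Omega=\operatorname{supp}(S_\star)$, let $\mathcal P_\Omega$ restrict to $\Omega$, and let $E_k=X_k-X_\star$. Set $P=UU^\top$, $Q=VV^\top$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The entries and squared column norms of $P$ and $Q$ are at most $1/m$ in magnitude. Define

$$\mathcal AM=PM+MQ,\qquad\mathcal P_TM=PM+MQ-PMQ,$$

and let $T$ be the range of $\mathcal P_T$. Write $P_X,Q_X$ for the column and row projectors of $X$. Multiplying the two factor updates gives

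$$X_{k+1}=(X_k+\eta G_k)X_k^\dagger(X_k+\eta G_k)=X_k+\eta(P_{X_k}G_k+G_kQ_{X_k})+\eta^2G_kX_k^\dagger G_k,\tag{3}$$

where $\eta=\eta_{k+1}$. We use the norm

$$\|M\|_\sharp=\max\{\|M\|_2,\ \sqrt m\|M\|_{2,\infty},\ \sqrt m\|M^\top\|_{2,\infty},\ m\|M\|_\infty\}.$$

It satisfies $\|P\|_\sharp,\|Q\|_\sharp\le1$ and $\|M_1BM_2\|_\sharp\le\|M_1\|_\sharp\|B\|_2\|M_2\|_\sharp$. If $D$ is supported on $\Omega$ and $a\le1$, then

$$\|D\|_2\le d\|D\|_\infty,\qquad\|D\|_\sharp\le m\|D\|_\infty,\qquad\|MD\|_\sharp,\|DM\|_\sharp\le d\|D\|_\infty\|M\|_\sharp.\tag{4}$$

### A.1 Proofs of Theorems 1 and 3

We first state two local results and an initialization bound. In the local results $X_0$ is any rank-$r$ matrix, $\omega>0$, $\eta_k=1/2$ and $\omega_k=\omega\phi^k$.

**Theorem 5 (Local convergence without false positives).** *Let $a,\varepsilon,\phi$ be as in Theorem 1, and let $32\|E_0\|_\sharp/\varepsilon\le\omega\le c\varepsilon\sigma$. Take $\zeta_{k+1}=\|E_k\|_\infty$ or $\zeta_{k+1}=\omega_k/m$. Then $\|E_k\|_\sharp\le3\omega_k$ and $\operatorname{supp}(S_{k+1})\subseteq\Omega$ for all $k\ge0$.*

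**Theorem 6 (Local convergence up to $1/4$).** *Let $a,\varepsilon,\phi$ be as in Theorem 3. There is $\omega_*(\varepsilon,r)>0$ such that, if $2\|E_0\|_\sharp\le\omega\le\omega_*\sigma$ and $\zeta_{k+1}=\omega_k/m$, then $\|E_k\|_\sharp\le Cr^2\varepsilon^{-2}\omega_k$ for all $k\ge0$.*

**Theorem 7 (Initialization).** *If $\zeta_0\ge\|X_\star\|_\infty$ and $d\zeta_0\le c\sigma$, then $\operatorname{supp}(S_0)\subseteq\Omega$ and $\|E_0\|_\sharp\le8d\zeta_0$.*

With $\zeta_0=\|X_\star\|_\infty$, Theorem 7 gives $\|E_0\|_\sharp\le8\delta\sigma$. Theorem 1 follows from Theorem 5 with $\omega=256\delta\sigma/\varepsilon$. Theorem 3 follows from Theorem 6 with $\omega=16\delta\sigma$. ∎

### A.2 Auxiliary lemmata

**Lemma 8 (Linearization).** *If $X=X_\star+E$ has rank $r$ and $\|E\|_\sharp\le\sigma/2$, then*

$$\|E-\mathcal P_TE\|_\sharp\le8\|E\|_\sharp^2/\sigma,\qquad\|P_X-P\|_\sharp,\|Q_X-Q\|_\sharp\le24\|E\|_\sharp/\sigma.$$

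*Consequently, if $\|E_k\|_\sharp\le\sigma/2$ and $\eta_{k+1}=1/2$, then*

$$E_{k+1}=E_k+\tfrac12\mathcal AG_k+\Delta_k,\qquad\|\Delta_k\|_\sharp\le C(\|E_k\|_\sharp+\|G_k\|_\sharp)^2/\sigma.$$

*Proof.* Let $B=V(U^\top XV)^{-1}U^\top$. Then $\|B\|_2\le2/\sigma$ and $X=XBX$. Hence $E-\mathcal P_TE=(P^\perp E)B(EQ^\perp)$, which gives the first bound.

Put $J=P^\perp EBP$, so that $XB=P+J$ and $\|J\|_\sharp\le4\|E\|_\sharp/\sigma\le2$. With $K=(I+J^\top J)^{-1}$ we have $P_X=(P+J)K(P+J)^\top$. Therefore

$$P_X-P=JK(P+J)^\top+PKJ^\top-J^\top(I+JJ^\top)^{-1}J,$$

whose norm is at most $6\|J\|_\sharp$. The bound for $Q_X$ is symmetric. The last claim follows from (3) and $\|X^\dagger\|_2\le2/\sigma$. ∎

**Lemma 9 (Entrywise response).** *Let $a\le1/5$, and let $D_0,D_1,\dots$ be supported on $\Omega$. Define*

$$F_0=0,\qquad F_{t+1}=F_t+\tfrac12\mathcal A(D_t-F_t),\qquad Z_t=D_t-\mathcal P_\Omega F_t.$$

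*For each $(i,j)$ there are weights $b_\tau\ge0$ such that, for all $t$,*

$$|[F_t]_{ij}|\le\sum_{\tau=1}^tb_\tau\max\{\|Z_{t-\tau}\|_\infty,\tfrac12\|D_{t-\tau}\|_\infty\},$$

*and*

$$\sum_\tau b_\tau\le\Gamma:=\frac{2a}{1-a}+2a(1+2a),\qquad\sum_\tau b_\tau(6/5)^\tau\le C.$$

*Proof.* Identify sequences with formal power series, as in $D=\sum_tD_tz^t$. For a scalar series $f$, let $|f|_+$ be the sum of the absolute values of its coefficients. Put

$$\lambda=\frac z{2-z},\qquad\gamma=\frac\lambda{1-a\lambda},\qquad g=\frac1{1-a}.$$

Both series have nonnegative coefficients and no constant term, with $|\lambda|_+=1$ and $|\gamma|_+=g$. The operator $\mathcal A$ multiplies $PMQ$ by $2$, and $PMQ^\perp$ and $P^\perp MQ$ by $1$. Hence

$$F=\lambda(PDQ^\perp+P^\perp DQ)+zPDQ=\lambda(PD+DQ)-z\lambda PDQ.\tag{5}$$

**An identity for $F_{ij}$.** Let $p=Pe_i$, $q=Qe_j$, $A=\{k:(k,j)\in\Omega\}$ and $B=\{l:(i,l)\in\Omega\}$. A subscript $A$ or $B$ sets the other coordinates to zero. Put

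$$w=Pp_A,\qquad\nu=w-ap,\qquad\tilde w=Qq_B,\qquad\tilde\nu=\tilde w-aq.$$

Add $\gamma p_A^\top(Z+F-D)e_j=0$ and $\gamma e_i^\top(Z+F-D)q_B=0$ to $F_{ij}$, and expand every $F$ by (5). Since $\lambda-\gamma=-a\gamma\lambda$, we get

$$F_{ij}=\gamma(p_A^\top Ze_j+e_i^\top Zq_B)+\gamma\lambda(\nu_A^\top De_j+e_i^\top D\tilde\nu_B)+\langle K,D\rangle,\tag{6}$$

$$K=\gamma\lambda(p_Aq^\top+pq_B^\top)-z\gamma\lambda(wq^\top+p\tilde w^\top)-z\lambda pq^\top.$$

Let $b_\tau$ be the sum of the absolute coefficients of $z^\tau$ that multiply entries of $Z$ and $D$ in the terms of (6), counting those of $D$ twice. The bound on $|[F_t]_{ij}|$ follows.

At $z=6/5$ we have $\lambda=3/2$ and $\gamma<3$. Also $\|p_A\|_1,\|\nu_A\|_1,\|q_B\|_1,\|\tilde\nu_B\|_1\le1$, and each rank-one matrix $uv^\top$ in $K$ has $\sum_\Omega|u_kv_l|\le d\|u\|_2\|v\|_2\le a$. This proves $\sum b_\tau(6/5)^\tau\le C$.

**Bound of $K$.** From $z/\gamma=2-z-az$ we obtain

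$$2\gamma\lambda-z\lambda-2az\gamma\lambda=(1-a)z\gamma\lambda,\qquad\gamma\lambda-z\lambda-az\gamma\lambda=(z-1)\gamma\lambda.$$

The coefficients of $\lambda^2$ are unimodal with maximum $1/4$, so $|(z-1)\gamma\lambda|_+\le g|(z-1)\lambda^2|_+=g/2$. Thus

$$|K_{kl}|_+\le\begin{cases}|p_kq_l|+g|\nu_kq_l|+g|p_k\tilde\nu_l|,&k\in A,\ l\in B,\\ \tfrac g2|p_kq_l|+g|\nu_kq_l|+g|p_k\tilde w_l|,&k\in A,\ l\notin B,\\ |p_kq_l|+g|w_kq_l|+g|p_k\tilde w_l|,&k\notin A,\ l\notin B,\end{cases}$$

and symmetrically in the fourth case. Define

$$x_k=\tfrac12p_k^2+\tfrac gm|\nu_k|\quad(k\in A),\qquad x_k=\tfrac g2(p_k^2+w_k^2/a)\quad(k\notin A),$$

and define $y_l$ likewise from $q,\tilde\nu,\tilde w,B$.

We claim $|K_{kl}|_+\le x_k+y_l$. Use $|p_k|,|q_l|\le1/m$ on the terms containing $\nu$ or $\tilde\nu$. Use $2|p_k\tilde w_l|\le ap_k^2+\tilde w_l^2/a$ and its mirror image on those containing $\tilde w$ or $w$. The first and third cases then follow from $2|p_kq_l|\le p_k^2+q_l^2$ and $1+ga=g$. The second follows from $|p_kq_l|\le p_k^2/4+q_l^2$ and $g(1/4+a)\le1$. Consequently

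$$\sum_\Omega|K_{kl}|_+\le d\Big(\sum_kx_k+\sum_ly_l\Big).$$

**Summation.** Let $s=m\|p_A\|_2^2\le a$. The principal submatrix $P_{AA}$ is positive semidefinite with trace at most $a$. Therefore

$$\|w_{A^c}\|_2^2=p_A^\top(P_{AA}-P_{AA}^2)p_A\le\frac{a(1-a)s}m,\qquad\|p_{A^c}\|_2^2\le\frac{1-s}m.$$

Since $P\succeq mpp^\top$, the matrix $N=P_{AA}-mp_Ap_A^\top$ is positive semidefinite with trace at most $a-s$. Moreover $\nu_A=(N-(a-s)I)p_A$, so $\|\nu_A\|_2\le(a-s)\|p_A\|_2$. Cauchy–Schwarz gives

$$\|\nu_A\|_1\le a(a-s),\qquad\|p_A\|_1\le\sqrt{as}\le a-\tfrac12(a-s).$$

It follows that

$$m\sum_kx_k\le s+\tfrac g2(1-s)+ga(a-s)\le\tfrac12+a+ga(a-s).$$

The terms associated with $p$ therefore contribute to $\sum b_\tau$ at most

$$g\|p_A\|_1+2g\|\nu_A\|_1+2d\sum_kx_k\le ga+a(1+2a)-g(a-s)\big(\tfrac12-2a-2a^2\big)\le\Gamma/2.$$

The terms associated with $q$ obey the same bound. ∎

**Lemma 10 (Oblique certificate).** *If $Z$ is supported on $\Omega$ and $\|Z\|_\infty\le1$, there is $W$ with*

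$$\mathcal P_TW=\mathcal P_TZ,\qquad\|W\|_\infty\le2a,\qquad\|W\|_F\le2d\sqrt r.$$

*In particular, $\|\mathcal P_\Omega H\|_1\le2a\|H\|_1$ for every $H\in T$.*

*Proof.* By König's edge-coloring theorem, $\Omega$ splits into $d$ matchings. So $Z$ is a sum of $d$ convex combinations of signed permutation matrices. For one signed permutation $\Pi$, put $U'=\Pi^\top U$ and

$$M=\begin{bmatrix}I&U'^\top V\\-V^\top U'&I\end{bmatrix},\qquad W_\Pi=\Pi\,[U'\ V]\,M^{-1}[U'\ V]^\top.$$

Since $M-I$ is skew-symmetric, $\|M^{-1}\|_2\le1$. Hence $\|W_\Pi\|_\infty\le2/m$ and $\|W_\Pi\|_F\le2\sqrt r$.

The first block row of $M$ is $U'^\top[U'\ V]$, and its second block column is $[U'\ V]^\top V$. Thus $U^\top W_\Pi=U^\top\Pi$ and $W_\Pi V=\Pi V$, so $\mathcal P_TW_\Pi=\mathcal P_T\Pi$. Averaging and summing gives $W$. For the last claim, take $Z=\operatorname{sign}(\mathcal P_\Omega H)$. ∎

### A.3 Proof of local convergence without false positives

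*Proof of Theorem 5.* We have $a_0<1/5$ and

$$1-\Gamma=\frac{1+a}{1-a}(1-6a+4a^2)\ge\varepsilon.$$

The function $x\mapsto\sum b_\tau x^\tau$ is convex on $[1,6/5]$. For $\phi=1-c\varepsilon\ge5/6$, Lemma 9 therefore gives $\sum b_\tau\phi^{-\tau}\le1-\varepsilon/2$.

Set $D_t=G_t+E_t$, define $F_t$ by the recursion of Lemma 9, and put $N_t=E_t-F_t$. We prove by induction that

$$\|N_t\|_\sharp\le\varepsilon\omega_t/4,\qquad m\|E_t\|_\infty\le\omega_t,\qquad\|E_t\|_\sharp\le3\omega_t.\tag{7}$$

**Base case.** This is the hypothesis, since $N_0=E_0$.

**Induction step.** Suppose (7) holds for all $s<t$. Under either schedule, $\|E_s\|_\infty\le\zeta_{s+1}\le\omega_s/m$. Hence $S_{s+1}$ and $D_s$ vanish outside $\Omega$. Since $Z_s=\mathcal P_\Omega(G_s+N_s)$,

$$m\|D_s\|_\infty\le2\omega_s,\qquad m\|Z_s\|_\infty\le(1+\varepsilon/4)\omega_s.$$

Lemma 9 gives $m\|F_t\|_\infty\le(1+\varepsilon/4)(1-\varepsilon/2)\omega_t\le(1-\varepsilon/4)\omega_t$. By (4) and (5), with the scalar series evaluated at $6/5$, we also have $\|F_t\|_\sharp\le2a(3+9/5)\omega_t\le2\omega_t$.

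Next, $\|G_s\|_\sharp\le5\omega_s$, so Lemma 8 gives

$$N_{s+1}=(I-\tfrac12\mathcal A)N_s+\Delta_s,\qquad\|\Delta_s\|_\sharp\le C\omega_s^2/\sigma.$$

It also gives $\|E_t\|_\sharp\le C\omega_t\le\sigma/2$, so $X_t$ has rank $r$. As $F_t\in T$, the normal component of $N_t$ equals that of $E_t$ and has norm at most $C\omega_t^2/\sigma$. For the tangent component use $\|(I-\frac12\mathcal A)^\tau\mathcal P_TM\|_\sharp\le4\cdot2^{-\tau}\|M\|_\sharp$. Together,

$$\|N_t\|_\sharp\le4\cdot2^{-t}\|E_0\|_\sharp+C\frac\omega\sigma\omega_t\le\frac{\varepsilon\omega_t}4.$$

Adding the bounds on $F_t$ proves (7). ∎

### A.4 Proof of local convergence up to $1/4$

*Proof of Theorem 6.* Let $h_\zeta$ be the Huber function, with $h_\zeta(0)=0$ and $h_\zeta'=\psi_\zeta$. On vectors and matrices it is summed over entries. Define

$$f_\zeta(H)=h_\zeta(S_\star-H)-h_\zeta(S_\star).$$

Write $h=h_1$ and $\psi=\psi_1$. We use the scalar inequalities

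$$\tfrac12\min(x^2,|x|)\le h(x)\le\min(x^2/2,|x|),\qquad h(x+y)\le2h(x)+2h(y),$$

and Fenchel's inequality $wx\le\theta h(x)+w^2/(2\theta)$ for $|w|\le\theta$. Apply the last one with $\theta=1-\varepsilon/2$ to twice the certificate of Lemma 10. For $H\in T$ this gives

$$2\|\mathcal P_\Omega H\|_1\le(1-\tfrac\varepsilon2)h(H)+rm^2,\qquad f_1(H)\ge h(H)-2\|\mathcal P_\Omega H\|_1\ge\tfrac\varepsilon2h(H)-rm^2.\tag{8}$$

Set $\rho=4r/\varepsilon$ and $\Theta=C_0\rho^2$, for a large absolute constant $C_0$. Decompose $H=\mathcal P_TE_k$ as $B+B'$, where $B=HQ-\frac12PHQ$ and $B'=PH-\frac12PHQ$. With $\zeta=\zeta_{k+1}$, we prove by induction that

$$f_\zeta(H)\le rm^2\zeta^2,\qquad\|B\|_{2,\infty},\|B'^\top\|_{2,\infty}\le\Theta\sqrt m\,\zeta,\qquad\|E_k\|_\sharp\le3\Theta m\zeta.\tag{9}$$

By homogeneity, we rescale at each step so that $\zeta=1$. Then $m/\sigma\le\omega_*$.

**Base case.** We have $\|E_0\|_\sharp\le m/2$, which gives the last two bounds. Also $\operatorname{rank}H\le2r$ and $\|H\|_F\le\sqrt{2r}\,m/2$. Thus $f_1(H)\le d\sqrt{2r}\|H\|_F+\frac12\|H\|_F^2\le rm^2$.

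**Consequences of (9).** By (8), $h(H)\le\rho m^2$. Since $B=BQ$ and $B'=PB'$, their entries are at most $\Theta$ in magnitude. It follows that

$$\|H\|_\infty\le2\Theta,\qquad\|H\|_F^2\le4\Theta\rho m^2,\qquad\|H\|_\sharp\le2\Theta m.\tag{10}$$

The last bound uses that rows of $B'$ and columns of $B$ have norm at most $\|H\|_F/\sqrt m$. Only the first two parts of (9) were needed.

We first analyze the linearized step $H^+=H+\frac12\mathcal A\hat G$, where $\hat G=\psi(S_\star-H)$.

**The loss.** The function $f_1$ is convex, with $1$-Lipschitz gradient equal to $-\hat G$ at $H$. The eigenvalues of $\mathcal A$ on $T$ are $1$ and $2$. Hence

$$f_1(H^+)\le f_1(H)-\tfrac14\|\mathcal P_T\hat G\|_F^2,\qquad f_1(H)\le\|\mathcal P_T\hat G\|_F\|H\|_F.$$

Treating $f_1(H)\ge rm^2/2$ and $f_1(H)<rm^2/2$ separately, and using (10), we obtain

$$f_1(H^+)\le\Big(1-\frac\varepsilon{256\Theta}\Big)rm^2.\tag{11}$$

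**The rows.** The step replaces $B$ by $B+\frac12\hat GQ$. Let $t,t'$ be the $i$-th rows of $B,B'$, viewed as vectors. The same row of $\hat G$ is $-\psi(t+t')+o$, with $\|o\|_1\le2d$. Put $w=Qo$, so that $\|w\|_\infty\le1/2$ and $\|w\|_2\le\sqrt m/2$. Define

$$v=w-t',\qquad y=t-v,\qquad u=w-\psi(w+y).$$

The new row is $t^+=t+\frac12Qu$. Since $Qt=t$, we have $\|t^+\|_2^2\le\|t\|_2^2+\langle t,u\rangle+\frac14\|u\|_2^2$.

In each coordinate, $u$ and $y$ have opposite signs, and $\min(|y|,\frac12)\le|u|\le\min(|y|,\frac32)$. Therefore

$$yu\le-\tfrac12u^2-\tfrac14h(y),\qquad vu\le\tfrac14u^2+3h(v).$$

Summing, and using $h(y)\ge\frac12h(t)-h(v)$, gives

$$\|t^+\|_2^2\le\|t\|_2^2-\tfrac18h(t)+4h(v).$$

To bound $h(v)$, write $t'=(I-\frac12Q)H^\top p$ with $p=Pe_i$. Split $H=H_1+H_2$ into entries of magnitude at most $1$ and greater than $1$. Both $\|H_1\|_F^2$ and $\|H_2\|_1$ are at most $2\rho m^2$. Thus

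$$\|H_1^\top p\|_2^2\le2\rho m,\qquad\|H_2^\top p\|_1\le2\rho m,\qquad\|QH_2^\top p\|_2\le2\rho\sqrt m.$$

So $\|v+H_2^\top p\|_2\le C\rho\sqrt m$, and $h(v)\le C\rho^2m$. Finally $h(t)\ge\|t\|_2^2/(2\Theta)$. For $C_0$ large,

$$\|t^+\|_2^2\le\Big(1-\frac1{16\Theta}\Big)\Theta^2m+C\rho^2m\le\Big(1-\frac1{32\Theta}\Big)\Theta^2m.\tag{12}$$

The columns of $B'$ are treated in the same way.

**The actual step.** Here $C'$ denotes constants depending only on $\varepsilon$ and $r$. Entrywise, $|G_k|\le|E_k|+\mathbf 1_\Omega$ and $|G_k-\hat G|\le|E_k-H|$. Both $E_k$ and $E_k-H$ have rank at most $2r$. Bounding spectral norms by Frobenius norms and using Lemma 8, we get $\|G_k\|_\sharp\le C'm$ and $\|G_k-\hat G\|_\sharp\le C'\omega_*m$. With $\tilde H=\mathcal P_TE_{k+1}$, Lemma 8 then gives

$$\|E_{k+1}\|_\sharp\le C'm\le\sigma/2,\qquad\|\tilde H-H^+\|_\sharp+\|E_{k+1}-\tilde H\|_\sharp\le C'\omega_*m.$$

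Moreover $\|\mathcal P_T\nabla f_1(H^+)\|_F\le\|H^+\|_F+2d\sqrt{2r}\le C'm$. For $\omega_*$ small enough, (11) and (12) therefore hold for $\tilde H$, with $512$ and $64$ in place of $256$ and $32$.

**Lowering the threshold.** Since $\partial_\zeta h_\zeta(x)=\max(|x|-\zeta,0)$, we have $\partial_\zeta f_\zeta(\tilde H)\ge-\|\mathcal P_\Omega\tilde H\|_1$. By (8), $\|\mathcal P_\Omega\tilde H\|_1\le\rho m^2$. As $1-\phi\le c\varepsilon^2/\Theta$,

$$f_\phi(\tilde H)\le\Big(1-\frac\varepsilon{512\Theta}\Big)rm^2+(1-\phi)\rho m^2\le\phi^2rm^2.$$

Also $1-1/(64\Theta)\le\phi^2$. These give the first two parts of (9) at step $k+1$. The third follows from (10) at that step and the bound on $E_{k+1}-\tilde H$. ∎

### A.5 Proof of the initialization bound

*Proof of Theorem 7.* Clean entries are not clipped. Hence $\operatorname{supp}(S_0)\subseteq\Omega$ and $Y-S_0=X_\star+D$, where $D$ is supported on $\Omega$ and $d\|D\|_\infty\le\beta:=2d\zeta_0$.

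For $t\in[0,1]$, let $X=\mathrm{SVD}_r(X_\star+tD)$ and $E=X-X_\star$. Since $\|D\|_2<\sigma/2$, the matrix $E$ is continuous in $t$, and it vanishes at $t=0$. The residual $R=tD-E$ satisfies $P_XR=0$ and $RQ_X=0$. Thus

$$\mathcal P_TR=(P-P_X)R+P^\perp R(Q-Q_X).$$

Whenever $\|E\|_\sharp\le5\beta$, Lemma 8 and (4) give

$$\|E\|_\sharp\le\|\mathcal P_TD\|_\sharp+\|\mathcal P_TR\|_\sharp+\|E-\mathcal P_TE\|_\sharp\le3\beta+C\beta^2/\sigma\le4\beta.$$

By continuity, this bound holds at $t=1$. ∎

### A.6 Proof of Theorem 2

We build a linear functional of the error that is positive at initialization and cannot decrease in a step without false positives.

**Two subspaces on a tree.** Fix $b$ with $a_0<b<\min(\bar a,1/5)$. Take the complete $N$-ary tree with levels $0,\dots,L$. Consider the vectors on its nodes that vanish on the leaves and sum to zero over the children of each node. Let $O$ be an orthonormal basis of this space, with $r'$ columns, and put $\Pi=OO^\top$. Let $Je_v$ be $N^{-1/2}$ times the indicator of the children of $v$. Then $\Pi J=0$ and $J^\top J\Pi=\Pi$, so

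$$\bar U=(\sqrt b\,I+\sqrt{1-b}\,J)O,\qquad\bar V=(\sqrt b\,I-\sqrt{1-b}\,J)O$$

have orthonormal columns. Their projectors are $\bar P=M_0+M_1$ and $\bar Q=M_0-M_1$, where

$$M_0=b\Pi+(1-b)J\Pi J^\top,\qquad M_1=\sqrt{b(1-b)}\,(J\Pi+\Pi J^\top).$$

Let $\bar{\mathcal A}$ and $\bar{\mathcal P}_T$ be the corresponding operators. With $\circ$ the entrywise product, put

$$K=I\circ(\bar P+\bar Q)-\bar P\circ\bar Q,\qquad K'=K-\tfrac12\bar P\circ\bar Q.$$

Then $Kx=\operatorname{diag}(\bar{\mathcal P}_T\operatorname{Diag}x)$, so $0\preceq K\preceq I$.

The matrix $M_0$ connects equal levels and $M_1$ connects adjacent levels. Hence $\bar P\circ\bar Q=M_0\circ M_0-M_1\circ M_1$. At internal nodes, rows of $\Pi$ and $\Pi J^\top$ have squared norm $1-O(1/N)$; at leaves they vanish. Rows of $J\Pi$ and $J\Pi J^\top$ have squared norm at most $1/N$. In particular, $\bar P_{vv}=\bar Q_{vv}\le b+1/N$.

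By symmetry, $K$ and $K'$ preserve the vectors $(x_0,\dots,x_L)$ that are constant on levels. As $N\to\infty$, the action of $K$ on this space tends to

$$(K_\infty x)_j=(2b-b^2)x_j+b(1-b)x_{j+1}\quad(j<L),\qquad(K_\infty x)_L=0.$$

Likewise, $K'\mathbf1$ tends to $2b+\frac32b(1-2b)>0$ at internal levels and to $0$ at the leaves.

The matrix $(I-K_\infty)^{-1}$ is entrywise nonnegative with positive diagonal. The vector $x=(I-K_\infty)^{-1}\mathbf1$ solves

$$x_L=1,\qquad(1-b)^2x_j=1+b(1-b)x_{j+1}.$$

As $L\to\infty$, $x_0$ tends to $1/((1-b)(1-2b))$. This exceeds $2$ because $b>a_0$.

For an integer $s\ge2$, put $\theta=1-1/s$ and $\xi=(I-\theta K)^{-1}e_{\rm root}$. Since $K$ is symmetric, we can fix $L$, and then $N$ and $s$, so large that

$$\langle\xi,\mathbf1\rangle>2,\qquad\langle\xi,K'\mathbf1\rangle>0,\qquad b+1/N<\bar a.\tag{13}$$

**The instance.** Start from

$$\bar X_\star=\begin{bmatrix}0&\bar U\\\bar V^\top&0\end{bmatrix}.$$

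It has $2r'$ nonzero singular values, all equal to $1$. Its column and row projectors are $\operatorname{Diag}(\bar P,I)$ and $\operatorname{Diag}(\bar Q,I)$. Superscripts refer to these four blocks, and $I^{11}=\operatorname{Diag}(I,0)$.

Let $\Phi$ be the isometry that spreads each tree coordinate evenly over $s$ coordinates, and each remaining coordinate over $M$ coordinates. One copy of the instance has low-rank part $\Phi\bar X_\star\Phi^\top$. Its outliers equal $1$ at the off-diagonal positions of the $s\times s$ diagonal block of every node. Let $(X_\star,S_\star)$ be the direct sum of $n_c$ copies.

Then $\kappa=\sigma=1$, $d=s-1$ and $r=2r'n_c$. For large $M$ we have $a\le b+1/N<\bar a$ and $\delta\le\sqrt{s/M}\le\bar\delta$.

Put $\varrho=1/(10\sqrt{n_c})$. Below, $O(\cdot)$ depends only on $b,L,N,s,\bar\eta$. We choose $n_c$ to make $\varrho$ small, so $r$ does not depend on $M$ or $\bar\delta$. Consider any run satisfying (2).

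**Initialization.** Since $S_0$ has no false positives, $Y-S_0=X_\star+uS_\star$ with $u=\min(\zeta_0,1)>0$. We have

$$P_{X_0}(uS_\star-E_0)=0,\qquad\|PS_\star\|_2=\|S_\star\|_2=d,\qquad\|P_{X_0}-P\|_2\le\|E_0\|_2\le\tfrac1{10}.$$

Thus $0.9\,ud\le\|E_0\|_2$, and in particular $ud\le1/9$. The truncated SVD is therefore unique. It consists of $n_c$ copies of $\Phi\bar X_0\Phi^\top$, where $\bar X_0=\mathrm{SVD}_{2r'}(\bar X_\star+udI^{11})$.

If $X_k$ has this form, then every block of $G_k$ has constant row sums and constant column sums. By (3), $X_{k+1}$ has the same form. Moreover, $\bar X_k$ obeys (3) with $\bar G_k=\Phi^\top G_k\Phi$, computed on one copy. Writing $\bar E_k=\bar X_k-\bar X_\star$, we obtain $\|\bar E_k\|_F\le\varrho$ and $ud\le2\varrho$.

For a matrix $H$ indexed by the nodes, define

$$\Lambda(H)=\big\langle\xi,\operatorname{diag}(\bar PH+H\bar Q-\tfrac32\bar PH\bar Q)\big\rangle.$$

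It satisfies $\Lambda(\bar{\mathcal A}H)=\langle\xi,\operatorname{diag}\bar{\mathcal P}_TH\rangle$. The derivative of the truncated SVD at $\bar X_\star$ is the tangent projection. So, by (13), for small $\varrho$,

$$\Lambda(\bar E_0^{11})=ud\,\langle\xi,K'\mathbf1\rangle+O((ud)^2)>0.\tag{14}$$

**One step.** Drop the index $k$. Put $\zeta=\zeta_{k+1}$, $\eta=\eta_{k+1}$, $t=s\min(\zeta,1)$ and $e=\operatorname{diag}\bar E^{11}$. The block of each pair of nodes contains a clean entry. Since no clean entry is flagged,

$$\|\bar E^{11}\|_\infty\le t.$$

On the outliers of node $v$, the matrix $G$ equals $\min(\zeta,1-e_v/s)=(t/s)(1+O(\varrho))$. Elsewhere it equals $-E$. Hence $\bar G=-\bar E$ outside the first block, and

$$\bar G^{11}=-\bar E^{11}+\theta\operatorname{Diag}(e+t\mathbf1)+O(t\varrho).\tag{15}$$

In particular, $\bar G=\theta tI^{11}+O(\varrho)$. Since $I^{11}\bar X_\star^\dagger I^{11}=0$, equation (3) gives $\bar E_{k+1}^{11}=\eta\theta t(\bar P+\bar Q)+O(\varrho)$. The next iterate also satisfies (2), so $\eta t=O(\varrho)$ and $\eta\bar G=O(\varrho)$.

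We need the nonlinear terms to be small relative to $t$. Setting the first block of $\bar X$ to zero changes it by $O(t)$ and keeps its rank equal to $2r'$. The resulting matrix and its pseudoinverse have the form

$$\begin{bmatrix}0&A\\B&D\end{bmatrix},\qquad\begin{bmatrix}-B^\dagger DA^\dagger&B^\dagger\\A^\dagger&0\end{bmatrix},$$

and its two projectors are block diagonal. For matrices of equal rank, $\|X^\dagger-X'^\dagger\|_2\le2\|X^\dagger\|_2\|X'^\dagger\|_2\|X-X'\|_2$ by [14]. Therefore $(\bar X^\dagger)^{22}$ and the off-diagonal blocks of $P_{\bar X}$ and $Q_{\bar X}$ are all $O(t)$. Also $\bar G^{11}=O(t)$, while the other blocks of $\bar G$ are $O(\varrho)$. The first block of (3) becomes

$$\bar E^{11}_{k+1}-\bar E^{11}=\eta\bar{\mathcal A}\bar G^{11}+O(\eta t\varrho).\tag{16}$$

Next, multiply $\bar X^{11}=P_{\bar X}^{11}\bar X^{11}+P_{\bar X}^{12}\bar X^{21}$ by $\bar P^\perp$ on the left and $\bar Q^\perp$ on the right. Both $\bar P^\perp P_{\bar X}^{11}$ and $\bar X^{21}\bar Q^\perp$ are $O(\varrho)$. Thus $\bar{\mathcal P}_T\bar E^{11}=\bar E^{11}+O(t\varrho)$.

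Combining this with (15), (16) and $(I-\theta K)\xi=e_{\rm root}$ gives

$$\begin{aligned}\Lambda(\bar E_{k+1}^{11})-\Lambda(\bar E^{11})&=\eta\langle\xi,-e+\theta K(e+t\mathbf1)\rangle+O(\eta t\varrho)\\&=\eta\big(t(\langle\xi,\mathbf1\rangle-1)-\bar E^{11}_{\rm root,root}\big)+O(\eta t\varrho)\\&\ge\eta t\big(\langle\xi,\mathbf1\rangle-2-O(\varrho)\big).\end{aligned}$$

By (13), this is nonnegative for small $\varrho$. With (14), we get $\Lambda(\bar E_k^{11})\ge\Lambda(\bar E_0^{11})>0$ for every $k$. ∎

The same argument applies to the warm starts $\mathrm{SVD}_r(X_\star+uS_\star)$ with $u>0$ arbitrarily small. So the constant in Theorem 5 is optimal as well.

### A.7 Proof of Proposition 4

**Part (i).** Let $4\mid s$ and $n\ge2s$. Let $u$ and $v$ be the positive constant unit vectors on the first $s$ and the last $n-s$ coordinates, respectively. Obtain $w$ by negating the second half of the nonzero entries of $u$. For $t>0$, set

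$$X_\pm=u(v\pm tw)^\top+(v\pm tw)u^\top.$$

Both matrices have rank $2$, $\kappa=1$ and $\mu r/n\le(1+t^2)/s$. Their difference is supported on two diagonal blocks of side $s/2$. Split each block into four equal squares. Let $Y$ agree with $X_+$ on the two diagonal squares of each block, and with $X_-$ everywhere else.

Each of $Y-X_\pm$ has at most $s/4$ nonzero entries per row and column. Thus $a\le(1+t^2)/4$ and $\delta\le\max\{t/2,\sqrt{s/(n-s)}\}$. Take $t$ small and $n$ large.

**Part (ii).** Use variables $X$, a symmetric matrix $\Pi$, and $w_{ij}$, with the constraints

$$\Pi^2=\Pi,\quad\Pi X=X,\quad\Pi_{ii}\le1/m,\quad w_{ij}^2=w_{ij},\quad(1-w_{ij})[Y-X]_{ij}=0.$$

Require also that all row and column sums of $w$ be at most $d$. Convert the inequalities to equations with squared slack variables.

The semidefinite program asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8$. It must satisfy $\tilde{\mathbb E}1=1$, be nonnegative on squares, and vanish on multiples of the equations. Evaluation at the true decomposition is feasible.

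Put $E=X-X_\star$. Let $z_{ij}=1$ on $\Omega$ and $z_{ij}=w_{ij}$ elsewhere. Modulo the equations, $z\circ E=E$ and $(I-\Pi)EQ^\perp=0$. The second identity gives

$$\tilde{\mathbb E}\|E\|_F^2\le\tilde{\mathbb E}\|\Pi E\|_F^2+\tilde{\mathbb E}\|EQ\|_F^2.$$

For a column $x$ of $E$ with mask $z$, we have, modulo the equations,

$$\Big(\sum_kz_k\Pi_{kk}\Big)\|x\|_2^2-\|\Pi x\|_2^2=\tfrac12\sum_{k,l}\|\Pi(z_kx_le_k-z_lx_ke_l)\|_2^2.$$

The polynomial

$$2a-\sum_kz_k\Pi_{kk}=\frac1m\Big(2d-\sum_kz_k\Big)+\sum_kz_k\Big(\frac1m-\Pi_{kk}\Big)$$

is also a sum of squares modulo the equations. Hence $\tilde{\mathbb E}\|\Pi E\|_F^2\le2a\,\tilde{\mathbb E}\|E\|_F^2$. The same argument on rows bounds $\tilde{\mathbb E}\|EQ\|_F^2$ by the same quantity. Since $4a<1$, we get $\tilde{\mathbb E}\|E\|_F^2=0$, and Cauchy–Schwarz gives $\tilde{\mathbb E}X=X_\star$. ∎
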